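# A SHORT PROOF THAT SLOW SUBGOAL FEATURES EXPLORE OPTIMALLY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In goal-conditioned Hierarchical Reinforcement Learning (HRL), the choice of subgoal space shapes how an agent explores. Li et al. (2021) showed in a random-walk model that, among all choices of $k$ features, the $k$ slowest bring the explored states closest to a sufficiently wide Gaussian target. Their argument uses explicit variance formulas, three cases and the derivatives of two auxiliary functions. We give a shorter proof, based on the factor by which selecting a feature multiplies its variance. This factor is monotone by inspection, and the theorem reduces to the inequality $\log t<t-1$. The proof takes no derivative and never evaluates the variance of a clipped step. It also replaces the requirement that the target be sufficiently wide by an explicit condition with the best possible constant.

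## 1 INTRODUCTION

Goal-conditioned HRL divides control between a policy that proposes subgoals and a policy that pursues them (Dayan & Hinton, 1993; Nachum et al., 2019). Subgoals usually have far fewer coordinates than states, so one must decide which features they should describe. The method LESSON (Li et al., 2021) uses features that change slowly. Theorem 1 of that paper supports this choice: for a fixed subgoal dimension, the slowest features minimize a Kullback–Leibler (KL) measure of exploration.

The difficulty in the theorem is to compare two features that are both slow. Selecting either one increases its variance, and the slower feature need not receive the larger increase. Li et al. handle this by computing both variances and substituting them into the divergence. They then use the positivity of the derivative of

$$
x\mapsto\log(3-2x)+\frac{6\tau^2(x-1)}{x^2(3-2x)}
$$

on $(0,1)$ for large $\tau$, whose verification is left to the reader. Pairs of other kinds are treated in two further cases.

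In this paper, we compare variance *ratios*. The slower of two features always has the larger ratio, and one chain of inequalities then covers every pair. This yields (1) the full theorem, including uniqueness of the optimal selection; (2) an explicit width condition that depends on neither the subgoal radius nor the gaps between features; and (3) an argument whose only outside ingredients are the central limit theorem and the Gaussian KL formula.

## 2 PRELIMINARIES

A state is a vector $\mathbf s_t\in\mathbb R^I$ of $I$ features. A subgoal space is given by a set $K\subseteq\{1,\dots,I\}$ of $k$ *selected* features. Once every $c$ timesteps, the high-level policy names target values for these features, and the low-level policy moves toward them.

We use two textbook facts. First, if $\mathbf X_1,\mathbf X_2,\dots$ are i.i.d. random vectors with mean zero and finite covariance $\boldsymbol\Sigma$, then $(\mathbf X_1+\dots+\mathbf X_n)/\sqrt n$ converges in distribution to $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ (van der Vaart, 2000). Second, for $p=\mathcal N(\mathbf 0,\operatorname{diag}(r^2,\dots,r^2))$ and $q=\mathcal N(\mathbf 0,\operatorname{diag}(\sigma_1^2,\dots,\sigma_I^2))$ with positive variances,

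$$
2D_{\mathrm{KL}}(p\|q)=2\,\mathbb E_p\Big[\log\frac pq\Big]=\sum_{i=1}^I\Big(\frac{r^2}{\sigma_i^2}+\log\frac{\sigma_i^2}{r^2}-1\Big). \tag{1}
$$

## 3 OPTIMAL EXPLORATION WITH SLOW SUBGOAL FEATURES

This section first sets out the model of Li et al. (2021). It then states the theorem and compares it with the original statement.

### 3.1 Definitions and Assumptions

**Definition 1** (Measure of Exploration). *Given a target distribution $p$, a distribution $q$ of explored states is scored by $D_{\mathrm{KL}}(p\|q)$. A lower score means better exploration.*

**Definition 2** (Random Walk). *Without extrinsic reward, the agent starts at $\mathbf s_0=\mathbf 0$ and makes i.i.d. steps $\mathbf X_n=\mathbf s_{nc}-\mathbf s_{(n-1)c}$. The distribution of explored states under the selection $K$, written $q_K$, is the limit law of $(\mathbf X_1+\dots+\mathbf X_n)/\sqrt n$.*

Li et al. omit the factor $1/\sqrt n$ from their definition, although a limit requires it. Their proof evaluates the divergence at the centered Gaussian with the covariance of one step, which is exactly $q_K$.

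The assumptions are as follows.

(a) The environment is deterministic.

(b) The coordinates of a step are independent.

(c) Coordinate $i$ of a step lies in $[-r_i,r_i]$, where $0<r_1<\dots<r_I$, so a smaller index means a slower feature. For $i\notin K$, this coordinate is uniform on $[-r_i,r_i]$.

(d) For $i\in K$, the subgoal requests a displacement distributed as $G\sim U[-r_g,r_g]$, with the same $r_g>0$ for all features. The low-level policy is optimal, so the realized displacement is the requested one clipped to $[-r_i,r_i]$.

These are the four assumptions in Section 4.1 of Li et al., together with the uniform laws and the clipping rule specified in their Appendix A. Only (b)–(d) enter the proof.

### 3.2 Optimality and Implications

**Theorem 1.** *Let $p=\mathcal N(\mathbf 0,\operatorname{diag}(r^2,\dots,r^2))$ with $r^2\ge r_I^2/3$. For every subgoal dimension $1\le k\le I$, the set $\{1,\dots,k\}$ of the slowest features is the unique minimizer of $D_{\mathrm{KL}}(p\|q_K)$ over all $K$ with $|K|=k$.*

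The original theorem asks that $r$ be large enough. Its proof takes $r^2$ above every variance, including $r_I^2/3$, and also takes $r\gg r_g$. Theorem 1 therefore contains the original result.

*Proof sketch.* By Eq. 1, selecting feature $i$ lowers twice the divergence by a gain $\Delta_i$ that does not depend on the rest of the selection. Let $\rho_i$ be the factor by which selection multiplies the variance of feature $i$. For $i<j$, the quotient $t=\rho_i/\rho_j$ exceeds $1$, and changing one denominator in $\Delta_i$ gives $\Delta_i-\Delta_j\ge t-1-\log t>0$. The $k$ largest gains thus belong to the $k$ slowest features. Appendix A contains the complete proof.

The theorem also covers the Gaussian approximation $\mathcal N(\mathbf 0,n\boldsymbol\Sigma)$ to the walk after $n$ steps, where $\boldsymbol\Sigma$ is the covariance of one step. Eq. 1 depends only on the ratios $\sigma_i^2/r^2$, so the condition becomes $r^2\ge nr_I^2/3$.

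## 4 RELATED WORK

The closest work is Li et al. (2021), which contains the only earlier proof known to us. The model and the optimality statement are theirs. So are the passage to a Gaussian, the splitting of the divergence by feature, and the idea of comparing two features at a time: their Eq. 16 reads $\Delta_i\ge\Delta_j$ in our notation. To establish it, they derive two distribution functions and a piecewise cubic variance formula, and argue separately for the three positions of $r_g$ relative to $r_i$ and $r_j$. In contrast, our proof of this comparison leaves the clipped variance as an expectation, and the position of $r_g$ enters only in one sign check. The monotonicity in $x$ of $\mathbb E\min(G^2,x^2)$ and $\mathbb E\min(G^2/x^2,1)$ is not new. Such truncated moments are standard in the theory of random walks (see, e.g., Pruitt, 1981).

Slowness as a principle for learning features is the basis of Slow Feature Analysis (Wiskott & Sejnowski, 2002). In HRL, Li et al. (2022) and Cui et al. (2023) build exploration strategies on the LESSON objective and evaluate them empirically. Schüler et al. (2025) study optimal slow features of Markov chains induced by goal-directed behavior. Hauri et al. (2026) use the Poincaré separation theorem to show that a world-model objective selects the slowest Laplacian modes. These last two results concern spectral objectives, whereas Theorem 1 concerns the exploration produced by clipped subgoals.

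## 5 EXAMPLES

We first illustrate the quantities in the proof, and then show that the constant in Theorem 1 cannot be lowered. The proof depends on neither example.

### 5.1 Didactic Example: Three Features

Take $r_g=2$ and $r=4$. Selection helps the slowest feature, leaves the middle one unchanged, and restrains the fastest.

| $i$ | $r_i$ | Variance if unselected | Variance if selected | $\rho_i$ | $\Delta_i$ |
|---|---|---|---|---|---|
| 1 | 1 | $1/3$ | $2/3$ | $2$ | $24-\log 2$ |
| 2 | 2 | $4/3$ | $4/3$ | $1$ | $0$ |
| 3 | 4 | $16/3$ | $4/3$ | $1/4$ | $-9+\log 4$ |

### 5.2 Sharpness of the Width Condition

Fix $1\le k<I$ and any $r,r_I>0$ with $r^2<r_I^2/3$. Choose the remaining bounds so that $\sqrt3\,r\le r_1<\dots<r_I$ and $r_g\le r_1$. No subgoal is then clipped, so every selected feature has variance $r_g^2/3$, and selections differ in Eq. 1 only through their unselected features. The variances $r_i^2/3$ of those features lie in $[r^2,\infty)$, where $s\mapsto r^2/s+\log s$ is strictly increasing. Leaving the fastest features unselected therefore *maximizes* the divergence, and $\{1,\dots,k\}$ is the worst selection.

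## 6 CONCLUSION

We have proved the optimality theorem of Li et al. (2021) from the monotonicity of a variance ratio and the inequality $\log t<t-1$. The theorem holds for every subgoal radius once the target variance is at least that of the fastest feature when unselected. Like the original, it concerns subsets of independent features. Correlated features and learned nonlinear representations are natural subjects for further work.

## A PROOF

**Theorem 1.** *Let $p=\mathcal N(\mathbf 0,\operatorname{diag}(r^2,\dots,r^2))$ with $r^2\ge r_I^2/3$. For every subgoal dimension $1\le k\le I$, the set $\{1,\dots,k\}$ of the slowest features is the unique minimizer of $D_{\mathrm{KL}}(p\|q_K)$ over all $K$ with $|K|=k$.*

*Proof.* First, we split the divergence by feature. By (c) and (d), coordinate $i$ of a step is symmetric about zero. Its variance when unselected, its variance when selected, and their ratio are the positive numbers

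$$
u_i=\frac{r_i^2}{3},\qquad v_i=\mathbb E\min(G^2,r_i^2),\qquad \rho_i=\frac{v_i}{u_i}=3\,\mathbb E\min\Big(\frac{G^2}{r_i^2},1\Big). \tag{2}
$$

By (b) and the central limit theorem, $q_K$ is a centered Gaussian with diagonal covariance, whose entries are $v_i$ for $i\in K$ and $u_i$ otherwise. Since $1/u_i-1/v_i=(\rho_i-1)/v_i$, Eq. 1 gives

$$
2D_{\mathrm{KL}}(p\|q_K)=2D_{\mathrm{KL}}(p\|q_\emptyset)-\sum_{i\in K}\Delta_i,\qquad \Delta_i=r^2\,\frac{\rho_i-1}{v_i}-\log\rho_i. \tag{3}
$$

Next, fix $i<j$. Comparing the integrands in Eq. 2 gives $v_i\le v_j$ and $\rho_i>\rho_j$. The latter is strict because the event $0<|G|<r_i$ has positive probability. Moreover,

$$
\frac{\rho_i-1}{v_i}\ \ge\ \frac{\rho_i-1}{v_j}. \tag{4}
$$

Indeed, if $r_i\ge r_g$, nothing is clipped and $v_i=v_j$. Otherwise $\rho_i\ge3\,\mathbb E[G^2/r_g^2]=1$, so the numerator is nonnegative.

Finally, put $t=\rho_i/\rho_j>1$. Using Eq. 4, then $v_j=\rho_ju_j$, and then $r^2\ge u_j$, we obtain

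$$
\Delta_i-\Delta_j\ \ge\ r^2\,\frac{\rho_i-\rho_j}{v_j}-\log t\ =\ \frac{r^2}{u_j}(t-1)-\log t\ \ge\ t-1-\log t\ >\ 0. \tag{5}
$$

Hence $\Delta_1>\dots>\Delta_I$. Among sets of size $k$, the sum in Eq. 3 is therefore largest, and the divergence smallest, exactly when $K=\{1,\dots,k\}$. ∎
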